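# Optimal Rates of Distributed Subgradient Methods for Polyhedral Costs over Random Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how fast the distributed subgradient method can minimize a sum of polyhedral costs, or more generally a sum with sharp minima, when link failures are i.i.d. over time and arbitrarily correlated across links. Under worst-case connectivity assumptions, geometric stepsizes give linear convergence. We show that this guarantee is lost whenever the network is disconnected with positive probability, and we find the exact rates that replace it. Let $q$ be the largest probability that a given cut is down, let $\kappa$ be the condition number of the total cost, and let $\Gamma=\log(1/q)\log(1+1/\kappa)$. The best nonincreasing stepsizes reach accuracy $\epsilon$ with probability $1-\delta$ in $(1+o(1))\Gamma^{-1}\log(1/\epsilon)\log(\log(1/\epsilon)/\delta)$ iterations as $\epsilon,\delta\to0$. The best expected error after $k$ iterations is $\exp(-(1+o(1))\sqrt{2\Gamma k})$. For ill-conditioned costs, non-monotone stepsizes can change only the constant. One counter per agent restores linear convergence.**

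## I. Introduction

Many estimation and allocation tasks in networks amount to minimizing a sum $f=\sum_{i=1}^n f_i$ of convex costs, where only agent $i$ knows $f_i$. In the method of Nedić and Ozdaglar [13], each agent averages its estimate with those of its neighbors and takes a subgradient step on its own cost. Their analysis requires links to be used at bounded intervals. Lobel and Ozdaglar [11] replaced this requirement by an i.i.d. model of link failures and obtained guarantees of the same form. This suggests that random failures affect only the constants.

The example of admissible costs given in [11] is the class of polyhedral functions. These have *sharp minima*: $f$ grows linearly with the distance to the optimal set (Burke and Ferris [4]). For such costs, geometrically decreasing stepsizes make the subgradient method converge linearly. See Goffin [8] for one agent, and Chen *et al.* [5] for networks with bounded communication intervals. We ask what the best stepsizes achieve for these costs over the random networks of [11].

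Here the two network models behave differently. Suppose that $f$ grows with slope between $\sigma$ and $M$, and let $q>0$ be the largest probability that all links across a given cut are down. We show that the optimal error behaves like
$$e^{-\Gamma k/\log k}\ \text{ with high probability},\qquad e^{-\sqrt{2\Gamma k}}\ \text{ in expectation},$$
where $\Gamma=\log(1/q)\log(1+\sigma/M)$. The constant is exact for nonincreasing stepsizes, in every dimension and on every such network. The network enters it only through $q$, and not through a spectral gap.

The mechanism is as follows. Fast convergence requires summable stepsizes, so the method has a finite budget of future movement. While a cut is down, the average estimate can leave the optimal set at a speed proportional to $M$, and it may return only at a speed proportional to $\sigma$. The damage is permanent if the budget shrinks by more than a factor $1+\sigma/M$ during the outage. The longest outage in $k$ steps lasts about $\log k/\log(1/q)$ steps. Our upper bound shows that, to leading order, no combination of outages and weak links does more harm than this single event.

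The rate estimates that we know for methods of this type over random networks are polynomial in $1/k$ (see [11], Duchi *et al.* [7], and Jakovetić *et al.* [9]). Aghajan and Touri [1] prove convergence for dependent networks. For centralized stochastic problems with sharp minima, Xu *et al.* [15] obtain by restarts an upper bound of order $\log(1/\epsilon)\log(\log(1/\epsilon)/\delta)$, with a constant quadratic in the condition number (see also Davis *et al.* [6]). The order of our high-probability upper bound is therefore to be expected. The lower bounds, the rate in expectation, and the exact constant, for which $1/\Gamma$ is linear in the condition number, appear to be new.

The quantity $\log(1/q)$ was identified by Bajović *et al.* [3] as the large deviation rate of consensus. Our lower bounds concern the subgradient method with prescribed stepsizes. Proximal primal-dual methods can converge linearly under random activations (Latafat *et al.* [10]).

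Section II describes the model. Section III treats products of random matrices, Section IV analyzes slowly decaying stepsizes, and Section V analyzes the effect of an outage. Section VI derives the main theorems from these tools, and Section VII lists what remains open.

**Basic Notation and Notions:**

We write $x'$ for the transpose of $x$ and $\|\cdot\|$ for the Euclidean and spectral norms. The $n\times n$ matrix with all entries $1/n$ is $\Pi$. For a scalar $x$, we set $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Logarithms are natural, and $[s,t)$ denotes the times $s,\ldots,t-1$. A *cut* is a nonempty proper subset $S$ of the agents. A matrix entry $a_{ij}$ *crosses* $S$ if exactly one of $i,j$ lies in $S$.

## II. The Model

There are $n\ge2$ agents with convex costs $f_i:\mathbb R^m\to\mathbb R$. The sum $f=\sum_if_i$ has optimal value $f^*$ and a nonempty optimal set $X^*$. The estimates evolve as
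$$x_i(k+1)=\sum_{j=1}^na_{ij}(k)x_j(k)-\alpha(k)d_i(k),\tag{1}$$
where $d_i(k)$ is any subgradient of $f_i$ at $x_i(k)$. Except in Theorem 5, the stepsizes $\alpha(k)\ge0$ are deterministic and common to all agents.

### A. Model of Communication

We use the network assumptions of [11] on the matrices $A(k)=[a_{ij}(k)]$.

**Assumption 1:** (Doubly Stochastic Weights) *The matrices $A(k)$ are i.i.d. and doubly stochastic, with diagonal entries at least $\gamma\in(0,1)$.*

**Assumption 2:** (Connectivity) *The mean connectivity graph, whose edges are the pairs $(j,i)$ with $j\ne i$ and $E[a_{ij}(0)]>0$, is strongly connected.*

A cut is *down* at time $k$ if all entries of $A(k)$ that cross it vanish. Define
$$q=\max_S P(S\text{ is down at time }0),\qquad I=\log(1/q).$$
Assumption 2 gives $q<1$.

**Assumption 3:** (Outages) *We have $q>0$.*

This says that the network is disconnected with positive probability. For example, if the links of an undirected graph with edge connectivity $\ell$ fail independently with probability $p$, then $q=p^\ell$.

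### B. Costs and Performance Measures

**Assumption 4:** (Bounded Subgradients and Sharp Minima) *All subgradients of every $f_i$ have norm at most $L$. Moreover, for some $0<\sigma\le M$ and all $x$,*
$$\sigma\,\mathrm{dist}(x,X^*)\le f(x)-f^*\le M\,\mathrm{dist}(x,X^*).\tag{2}$$

Polyhedral costs always satisfy this assumption for suitable constants [4]. Assumptions 1–4 are in force throughout, and we set
$$\Gamma=I\log(1+\sigma/M).$$

We fix the law of $A(0)$ and the constants $\sigma$, $M$, $L$ and $R>0$, with $L\ge M+\sigma$. The last inequality is used only to make the examples of Section V admissible. A *problem* consists of costs satisfying Assumption 4, initial estimates within distance $R$ of a common point of $X^*$, and a rule for selecting subgradients, which may depend on time. The dimension $m$ is arbitrary. The error is
$$\mathrm{err}(k)=\max_i\mathrm{dist}(x_i(k),X^*).$$
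By (2), it is equivalent to the error in objective value. We do not use the stepsize-weighted time averages of [11], because under summable stepsizes they keep a fixed weight on the initial point.

Stepsizes *achieve $(\epsilon,\delta)$ at time $k$* if $P(\mathrm{err}(k)>\epsilon)\le\delta$ for every problem. We study two quantities:

- $K(\epsilon,\delta)$ is the least $k$ at which some nonincreasing stepsizes achieve $(\epsilon,\delta)$.
- $U(k)$ is the infimum, over nonincreasing stepsizes, of the supremum over problems of $E[\mathrm{err}(k)]$.

We write $\bar K$ and $\bar U$ for the same quantities without the monotonicity requirement. The stepsizes may depend on the horizon and on all the fixed data. Unspecified constants may also depend on the fixed data, but not on $m$.

## III. Random Matrices

For $t\ge s$, let $\Phi(t,s)=A(t)\cdots A(s)$ and $b(t,s)=\|\Phi(t,s)-\Pi\|$. By double stochasticity, $b$ is at most 1 and is submultiplicative over adjacent time intervals.

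The first lemma gives a contraction factor that does not depend on the length of the interval. Related arguments appear in Nedić *et al.* [12] and Touri and Nedić [14].

**Lemma 1:** *Let $\tau\in(0,1]$. Suppose that every cut is crossed by an entry of size at least $\tau$ in one of $A(s),\ldots,A(t)$. Then*
$$b(t,s)\le\beta:=\big(1-\gamma\tau/(9n^3)\big)^{1/2}.$$

*Proof:* For each of the matrices $A$ and every $z\in\mathbb R^n$,
$$\|z\|^2-\|Az\|^2=\frac12\sum_{i,j,l}a_{ij}a_{il}(z_j-z_l)^2\ge\gamma\sum_{i,j}a_{ij}(z_i-z_j)^2.\tag{3}$$
Apply the matrices in turn to a unit vector $z$ with zero sum, and let $\omega$ be the total loss of squared norm. Two consecutive values of $z$ are separated by a gap $g\ge n^{-3/2}$. Let $S$ be the set of agents above this gap, and suppose that $\omega<\gamma\tau g^2/9$.

Let $v$ and $w$ be the decreasing rearrangements of $z$ and of one of its later images. Since $w$ is a doubly stochastic image of $v$, the partial sums of $v-w$ are nonnegative and the total sum is zero. Summation by parts gives $(v-w)'w\ge0$, so
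$$\|v-w\|^2\le\|v\|^2-\|w\|^2\le\omega.$$
Hence no component ever lies in the middle third of the gap.

By (3) and Jensen's inequality, a component moves by at most $\sqrt{\omega/\gamma}<g/3$ in one step. The components in $S$ therefore stay above the middle third, and the others stay below it. When an entry of size at least $\tau$ crosses $S$, (3) gives a loss of at least $\gamma\tau g^2/9$, a contradiction. ∎

For symmetric matrices, the exponent in the next lemma is due to [3]. We include a proof for the present model.

**Lemma 2:** *For every $\xi>0$,*
$$\limsup_{B\to\infty}\frac1B\log P\big(b(B-1,0)>\xi\big)\le-I.$$

*Proof:* Let $q_\tau$ be the maximum over cuts of the probability that all crossing entries of $A(0)$ are less than $\tau$. Then $q_\tau\downarrow q$ as $\tau\downarrow0$.

Divide time into blocks of length $\ell$. The blocks violate the hypothesis of Lemma 1 independently, each with probability at most $2^nq_\tau^\ell$. Choose $j$ with $\beta^j\le\xi$. If $b(B-1,0)>\xi$, then fewer than $j$ of the first $\lfloor B/\ell\rfloor$ blocks satisfy that hypothesis. For large $B$, this has probability at most $B^j(2^nq_\tau^\ell)^{\lfloor B/\ell\rfloor-j}$. The limit superior is thus at most $\log q_\tau+(n\log2)/\ell$. Let $\ell\to\infty$ and $\tau\downarrow0$. ∎

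## IV. Analysis of the Subgradient Method

As in [11] and [13], we follow the average $y(k)=\frac1n\sum_ix_i(k)$, which satisfies
$$y(k+1)=y(k)-\frac{\alpha(k)}n\sum_id_i(k).$$
Define
$$Z(k)=n\,\mathrm{dist}(y(k),X^*),\qquad V(k)=\Big(\sum_i\|x_i(k)-y(k)\|^2\Big)^{1/2}.$$
Then $Z(0)\le nR$, $V(0)\le\sqrt nR$ and $\mathrm{err}(k)\le Z(k)+V(k)$. Unrolling (1) gives, for $t>s$,
$$V(t)\le b(t-1,s)V(s)+\sum_{l=s}^{t-1}\sum_i\|\alpha(l)d_i(l)\|.\tag{4}$$

Part (b) of the next lemma is the usual estimate for approximate subgradient steps. Part (a) bounds the speed of the average by the global slope $M$, however far apart the agents are. This is why $L$ does not appear in $\Gamma$.

**Lemma 3:** *Let $\|z_i-y\|\le V$ and $d_i\in\partial f_i(z_i)$ for all $i$. Let $\alpha\ge0$ and $y_1=y-\frac\alpha n\sum_id_i$. Put $Z=n\,\mathrm{dist}(y,X^*)$ and $Z_1=n\,\mathrm{dist}(y_1,X^*)$. Then:*

(a) *$\|\sum_id_i\|\le M$, and hence $Z_1\le Z+M\alpha$.*

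(b) *$Z_1^2\le Z^2-2\sigma\alpha Z+4n^2L\alpha V+M^2\alpha^2$.*

*Proof:* Let $d=\sum_id_i$. Summing the subgradient inequalities shows that $f(x)-d'x$ is bounded below. By (2), $f(x)-M\|x\|$ is bounded above. Taking $x=td$ with $t\to\infty$ proves (a).

Let $x^*$ be the projection of $y$ on $X^*$. We have $d_i'(y-x^*)\ge f_i(y)-f_i(x^*)-2LV$, and so $d'(y-x^*)\ge\sigma Z/n-2nLV$. Expanding $n^2\|y_1-x^*\|^2$ proves (b). ∎

We describe stepsizes through a budget $W(k)$ that decays on a time scale $T(k)$:
$$W(k+1)=e^{-1/T(k)}W(k),\qquad\alpha(k)=W(k)-W(k+1).\tag{5}$$

**Proposition 1:** *For every $c\in(0,\Gamma)$ there is a constant $C\ge2$ with the following property. Suppose that $W(0)\ge CR$, and that $T(k)\ge C$ and $|T(k+1)-T(k)|\le1/C$ for all $k$. Then the stepsizes (5) are nonincreasing. Moreover, there are events $F_s$, $s\ge0$, with $P(F_s)\le e^{-cT(s)}$, such that for every problem and every $k$,*
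$$\mathrm{err}(k)\le CW(k)\qquad\text{outside }\bigcup_{s<k}F_s.$$

*Proof:* Since $1-e^{-x}\le x/(1+x/2)$ for $x\ge0$,
$$\frac{\alpha(k+1)}{W(k+1)}\le\frac1{T(k+1)+1/2}\le\frac1{T(k)}\le e^{1/T(k)}-1=\frac{\alpha(k)}{W(k+1)}.$$
This proves monotonicity.

*Choice of constants.* Fix $c/I<u_1<u_2<\log(1+\sigma/M)$. Then $(M+\sigma)(1-e^{-u_2})<\sigma$, so there are $\rho>0$ and $H\ge1$ with
$$(M+\sigma)\big(1-e^{-u_2}+e^{-H/2}\big)\le\sigma-2\rho.\tag{6}$$
Set
$$\omega=\min\{1,\rho^2/(4n^2L)\},\qquad D=2(1+nL),\qquad\xi=\omega/(2D).$$
By Lemma 2, we can fix $B$ such that $p_B=P(b(B-1,0)>\xi)$ satisfies
$$2eHBp_B/u_1\le e^{-cB/u_1}.\tag{7}$$
The constant $C$ is chosen last.

Let $N_s=\lceil u_1T(s)\rceil$ and $H_s=\lceil HT(s)\rceil\ge N_s$. For $s\le t\le s+H_s$, we have $T(t)/T(s)=1+O(1/C)$, uniformly in $s$. Hence, for large $C$,
$$W(s+N_s)\ge e^{-u_2}W(s)\ge W(s)/2,\qquad W(s+H_s)\le e^{-H/2}W(s).\tag{8}$$

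*The events.* Call a time $t$ *bad* if $t\ge B$ and $b(t-1,t-B)>\xi$, and *good* otherwise. Let $F_s$ be the event that at least $N_s$ of the times $s+1,\ldots,s+H_s$ are bad. On $F_s$ we can select $j=\lceil N_s/B\rceil$ of these bad times that are pairwise at least $B$ apart. Times so separated are bad independently. By (7),
$$P(F_s)\le\binom{H_s}{j}p_B^j\le\Big(\frac{2eHBp_B}{u_1}\Big)^j\le e^{-cT(s)}.$$
From now on, suppose that no $F_s$ with $s<k$ occurs.

*The disagreement.* We show by induction on $t\le k$ that
$$V(t)\le DW(t),\qquad\text{and}\qquad V(t)\le\omega W(t)\ \text{ if }t\text{ is good}.\tag{9}$$
If $t<B$, then (4) gives
$$V(t)/W(t)\le\sqrt n\,e^{B/C}/C+nL(e^{B/C}-1).$$
If $t\ge B$ is good, then (4) and the induction hypothesis at time $t-B$ give
$$V(t)/W(t)\le\xi De^{B/C}+nL(e^{B/C}-1).$$
Both bounds are at most $\omega$ for large $C$. If $t$ is bad, let $s<t$ be the last good time. Since $F_s$ does not occur, $t-s<N_s$. Thus $V(t)\le(\omega+nL)W(s)\le DW(t)$ by (4) and (8). This proves (9).

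*The average.* Suppose that $t<k$ is good and $Z(t)>\rho W(t)$. We use Lemma 3(b), the bounds (9) and $\alpha(t)\le W(t)/C$, and the inequality $\sqrt{Z^2+x}\le Z+x/(2Z)$. For large $C$, they give
$$Z(t+1)\le Z(t)-\sigma\alpha(t)+\frac{4n^2L\omega+M^2/C}{2\rho}\,\alpha(t)\le Z(t)-(\sigma-\rho)\alpha(t).$$
At all other times we use $Z(t+1)\le Z(t)+M\alpha(t)$.

For large $C$ we have $Z(0)\le\rho W(0)$. Let $s\le k$ be the last time with $Z(s)\le\rho W(s)$. If $s=k$, then $Z(k)\le\sigma W(k)$. Otherwise, let $Q$ consist of $s$ and the bad times in $[s+1,k)$. Then
$$Z(k)\le\rho W(s)-(\sigma-\rho)\big(W(s)-W(k)\big)+(M+\sigma)\sum_{t\in Q}\alpha(t).$$
At most $N_s$ elements of $Q$ are less than or equal to $s+H_s$. Since the stepsizes are nonincreasing,
$$\sum_{t\in Q}\alpha(t)\le W(s)-W(s+N_s)+W(s+H_s).$$
By (6) and (8), we again obtain $Z(k)\le\sigma W(k)$. Therefore $\mathrm{err}(k)\le(\sigma+D)W(k)\le CW(k)$. ∎

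## V. Effect of an Outage

The examples in this section are scalar and polyhedral. They extend to any dimension by letting the costs depend only on the first coordinate.

Fix a cut $S$ that is down with probability $q$. For $\eta\in(0,1/6]$, set
$$h=\frac{\eta M}n,\qquad\zeta=\frac{\gamma\eta}{3n},\qquad r=\frac{(1-3\eta)M}{M+\sigma},\qquad\theta=(1-\zeta)r.$$
Consider the costs
$$f_i(x)=hx^++\begin{cases}\dfrac{(1-\eta)M}{|S|}\,x,&i\in S,\\[2mm]\dfrac{(1-\eta)M+\sigma}{n-|S|}\,x^-,&i\notin S.\end{cases}\tag{10}$$
Their sum is $Mx^++\sigma x^-$, so Assumption 4 holds with $X^*=\{0\}$. Subgradients $d_i$ taken at arbitrary points $x_i$ satisfy
$$d_i\ge h\ \text{ if }x_i>0,\qquad d_i\ge-2M,\qquad\sum_{i\in S}d_i\ge(1-\eta)M,\qquad\sum_id_i\ge-\sigma.\tag{11}$$
Let $\mathcal P_\eta$ be the problem with these costs in which all agents start at the optimum 0 and use subgradients of least norm.

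The small terms $hx^+$ keep the estimates from getting far to the right of 0, whatever the network does. Consequently, the effect of an outage can be bounded without knowing the earlier link failures.

**Lemma 4:** *Let $W(0),\ldots,W(k)$ be positive numbers with $W(t)-W(t+1)=\alpha(t)$. For problem $\mathcal P_\eta$, consider the condition*
$$\max_ix_i(t)\le hW(t).\tag{12}$$

(a) *If (12) holds at a time $t<k$ and $\alpha(t)\le\zeta W(t)$, then it holds at time $t+1$.*

(b) *Suppose that (12) holds at two times $s<t\le k$, that $S$ is down throughout $[s,t)$, and that $W(t)\le rW(s)$. Then $\mathrm{err}(k)\ge hW(s)$.*

*Proof:* (a) If $x_i(t)>0$, then $x_i(t+1)\le hW(t)-h\alpha(t)=hW(t+1)$. If $x_i(t)\le0$, then
$$x_i(t+1)\le(1-\gamma)hW(t)+2M\alpha(t)\le hW(t+1),$$
because $(2M+h)\alpha(t)\le3M\zeta W(t)=\gamma hW(t)$.

(b) While $S$ is down, averaging preserves $\sum_{i\in S}x_i$. Use (12) at time $s$ for the agents in $S$, and at time $t$ for the others. With (11), this gives
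$$ny(t)\le\eta MW(s)-(1-\eta)M\big(W(s)-W(t)\big).$$
Also by (11), $ny(k)\le ny(t)+\sigma W(t)$. Hence
$$ny(k)\le-(1-2\eta)MW(s)+(M+\sigma)W(t)\le-\eta MW(s).$$
Some agent therefore has $x_i(k)\le-hW(s)$. ∎

The lemma already shows that geometric stepsizes $\alpha(k)=\alpha(0)\lambda^k>0$ with $1-\zeta\le\lambda<1$ *fail with probability one* on $\mathcal P_\eta$. Indeed, with $W(t)=\alpha(t)/(1-\lambda)$, condition (12) always holds. Almost surely an outage of some length $\ell$ with $\lambda^\ell\le r$ occurs, and the error then stays bounded away from zero.

The next proposition shows that successful stepsizes must pass through many disjoint intervals in each of which an outage would be fatal.

**Proposition 2:** *Consider either of the following cases:*

(i) *the stepsizes are nonincreasing, and $N=\lceil1/(r\zeta)\rceil$;*

(ii) *the stepsizes are arbitrary, $\sigma\le\zeta M$, and $N=0$.*

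*Let $c_0=\zeta rR/2$. Suppose that the stepsizes achieve $(\epsilon,\delta)$ at time $k$, where $\delta<q^{2N}$ and $0<\epsilon\le c_0\theta^p$ for an integer $p\ge1$. Then there are deterministic times $N=t_0<t_1<\cdots<t_p\le k$ such that, for problem $\mathcal P_\eta$ and each $j=1,\ldots,p$,*
$$S\text{ is down throughout }[0,N)\cup[t_{j-1},t_j)\quad\Longrightarrow\quad\mathrm{err}(k)>c_0\theta^j.$$

*Proof:* Define
$$W(t)=\frac{n\epsilon}{\zeta M}+\sum_{l=t}^{k-1}\alpha(l).$$
Since $\zeta<\eta$, we have $hW(t)>\epsilon$ for all $t\le k$.

If the agents have the costs (10) and start at $-R$, then $ny(k)\le-nR+\sigma W(0)$ surely. Since $\delta<1$, $\epsilon\le R/2$ and $\sigma\le M$, it follows that
$$W(0)\ge\frac{nR}{2M},\qquad\text{and hence}\qquad W(k)\le r\theta^pW(0).\tag{13}$$

Now consider $\mathcal P_\eta$, and let $O$ be the event that $S$ is down throughout $[0,N)$. On $O$, up to time $N$, the agents outside $S$ remain at 0 and those in $S$ remain nonpositive. Thus (12) holds at these times. If $k\le N$ or $W(N)\le rW(0)$, then Lemma 4(b) on $[0,\min\{k,N\})$ gives failure with probability at least $q^N>\delta$. Therefore
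$$k>N,\qquad W(N)>rW(0).\tag{14}$$

We claim that
$$\alpha(t)\le\zeta W(t)\qquad\text{for all }t\in[N,k).\tag{15}$$

In case (i), suppose that $t$ is the first violation. By monotonicity,
$$W(t-N)\ge N\alpha(t)>W(t)/r.$$
On $O$, Lemma 4(a) gives (12) up to time $t$. By Lemma 4(b), the method fails if $O$ occurs and $S$ is down throughout $[t-N,t)$. This has probability at least $q^{2N}>\delta$, a contradiction.

In case (ii), fix $t$ and consider another problem. Every agent has cost $(Mx^++\sigma x^-)/n$ and starts at 0. Each selects the subgradient 0 before time $t$ and the subgradient $M/n$ at time $t$. Then surely
$$ny(k)\le-M\alpha(t)+\sigma\big(W(t)-W(k)\big).$$
Since $\delta<1$, we must have
$$M\alpha(t)\le n\epsilon+\sigma\big(W(t)-W(k)\big)\le\zeta MW(t).$$
This proves (15) in both cases. In particular, for $\mathcal P_\eta$, condition (12) holds on $O$ at all times up to $k$.

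Let $t_0=N$, and let $t_j$ be the first time with $W(t_j)\le rW(t_{j-1})$. By (15), $W(t_j)\ge\theta W(t_{j-1})$. By (13) and (14), $W(k)\le\theta^pW(N)$, so $t_1,\ldots,t_p$ exist and are at most $k$. On the event in the statement, Lemma 4(b) gives
$$\mathrm{err}(k)\ge hW(t_{j-1})\ge\eta rR\,\theta^{j-1}/2>c_0\theta^j.\qquad∎$$

## VI. Convergence Analysis

We begin with a stepsize rule that does not depend on the horizon.

**Theorem 1:** *Let Assumptions 1–4 hold, and let $0<c<\Gamma$. There are constants $C$ and $k_0$ with the following property. For $\delta\in(0,1)$, use the stepsizes (5) with $W(0)=CR$ and $T(k)=c^{-1}\log((k+k_0)/\delta)$. Then, for every problem, with probability at least $1-\delta$,*
$$\mathrm{err}(k)\le C^2R\exp\Big(-\frac{ck}{\log((k+k_0)/\delta)}\Big)\qquad\text{for all }k\ge0.$$

*Proof:* Apply Proposition 1 with some $c_1\in(c,\Gamma)$. For large $k_0$, independent of $\delta$, its hypotheses hold and
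$$\sum_{s\ge0}P(F_s)\le\sum_{s\ge0}\Big(\frac\delta{s+k_0}\Big)^{c_1/c}\le\delta.$$
Since $T$ is increasing, $W(k)\le W(0)e^{-k/T(k)}$. ∎

The next two theorems are the main results. The first shows that the constant in Theorem 1 cannot be improved.

**Theorem 2:** *Let Assumptions 1–4 hold, and write $J=\log(1/\epsilon)$. As $\epsilon$ and $\delta$ tend to zero, at any relative speed,*
$$K(\epsilon,\delta)=(1+o(1))\,\frac{J\log(J/\delta)}{\Gamma}.$$

*Proof:* Let $0<c_2<c<\Gamma$ and $k=\lceil J\log(J/\delta)/c_2\rceil$. Then $\log((k+k_0)/\delta)=(1+o(1))\log(J/\delta)$, so the bound of Theorem 1 is eventually below $\epsilon$. Letting $c_2\uparrow\Gamma$ proves the upper bound.

For the lower bound, fix $\eta$ and suppose that nonincreasing stepsizes achieve $(\epsilon,\delta)$ at time $k$. For small $\epsilon$ and $\delta$, Proposition 2(i) applies with
$$p=\big\lfloor\log(c_0/\epsilon)/\log(1/\theta)\big\rfloor.\tag{16}$$
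Let $\ell_j=t_j-t_{j-1}$, so that $\sum_j\ell_j\le k$. Outages on disjoint intervals are independent. By convexity of $\ell\mapsto q^\ell$,
$$\delta\ge q^N\Big(1-\prod_{j=1}^p(1-q^{\ell_j})\Big)\ge q^N\big(1-\exp(-pq^{k/p})\big).$$
Rearranging gives
$$k\ge\frac pI\log\frac p{-\log(1-\delta q^{-N})}=(1+o(1))\,\frac{J\log(J/\delta)}{I\log(1/\theta)}.\tag{17}$$
Finally, $I\log(1/\theta)\to\Gamma$ as $\eta\downarrow0$. ∎

The $o(1)$ term depends on $L$ and on the law of the network, including its mixing speed. The theorem identifies only the leading term.

**Theorem 3:** *Let Assumptions 1–4 hold. As $k\to\infty$,*
$$U(k)=\exp\big(-(1+o(1))\sqrt{2\Gamma k}\big).$$

*Proof:* Fix $c\in(0,\Gamma)$ and a horizon $k$. Use (5) with $W(0)=CR$ and
$$T(t)=\sqrt{2\big(k_0+(k-t)^+\big)/c}.$$
Proposition 1 applies if $k_0$ is a large constant. For $0\le s\le k$, comparison with an integral gives
$$\sum_{t<s}\frac1{T(t)}\ge\sqrt{2c}\,\Big(\sqrt{k_0+k+1}-\sqrt{k_0+k+1-s}\Big)\ge\sqrt{2ck}-cT(s)-\sqrt{2c}.$$
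Hence $W(s)e^{-cT(s)}=O(e^{-\sqrt{2ck}})$, uniformly in $s\le k$. Since $T(k)$ is a constant, $W(k)$ satisfies the same bound.

The function $\mathrm{dist}(\cdot,X^*)$ is convex and 1-Lipschitz, so $\mathrm{err}(t+1)\le\mathrm{err}(t)+L\alpha(t)$. If $s<k$ is the first index for which $F_s$ occurs, then $\mathrm{err}(s)\le CW(s)$, and so $\mathrm{err}(k)\le(C+L)W(s)$. Therefore
$$E[\mathrm{err}(k)]\le CW(k)+(C+L)\sum_{s<k}W(s)e^{-cT(s)}=O\big(ke^{-\sqrt{2ck}}\big).$$
Letting $c\uparrow\Gamma$ proves the upper bound.

Conversely, suppose that nonincreasing stepsizes give $E[\mathrm{err}(k)]\le u$ for every problem, where $u>0$. Fix $\eta$, take $N$ from Proposition 2(i), and set $\delta=q^{2N}/2$ and $\epsilon=u/\delta$. By Markov's inequality, the stepsizes achieve $(\epsilon,\delta)$.

Define $p$ by (16). If $p<1$, then $u$ is bounded below by a positive constant. Otherwise, Proposition 2 gives, for each $j$,
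$$u\ge q^{N+\ell_j}c_0\theta^j\ge q^{N+\ell_j}\epsilon\,\theta^{j-p}\ge u\,q^{\ell_j}\theta^{j-p}.$$
Thus $I\ell_j\ge(p-j)\log(1/\theta)$. Summing over $j$ yields $Ik\ge\frac12p(p-1)\log(1/\theta)$. In either case,
$$\log(1/u)\le\sqrt{2kI\log(1/\theta)}+O(1).\tag{18}$$
Let $k\to\infty$ and then $\eta\downarrow0$. ∎

Non-monotone stepsizes include those that are periodically reset, and those that insert rounds of pure averaging between subgradient steps. For ill-conditioned costs, they cannot improve the order of either rate, even at a fixed confidence level.

**Theorem 4:** *Let Assumptions 1–4 hold with $M/\sigma\ge18n/\gamma$, and put $\bar\Gamma=21n\Gamma/\gamma$. Then*
$$\bar K(\epsilon,\delta)\ge(1-o(1))\frac{J\log(J/\delta)}{\bar\Gamma},\qquad\bar U(k)\ge\exp\big(-\sqrt{2\bar\Gamma k}-O(1)\big).$$
*The first bound holds as $\epsilon\to0$, uniformly for $\delta$ bounded away from 1.*

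*Proof:* Take $\eta=3n\sigma/(\gamma M)\le1/6$, so that $\zeta=\sigma/M\le1/36$. Proposition 2(ii) applies, and the derivations of (17) and (18) hold with $N=0$. Moreover,
$$\log(1/\theta)\le3\zeta+6\eta=\Big(3+\frac{18n}\gamma\Big)\zeta\le\frac{21n}\gamma\log(1+\zeta).$$
Hence $I\log(1/\theta)\le\bar\Gamma$. ∎

Our last result shows that the loss comes from prescribing the stepsizes in advance. It uses counters in the manner of Awerbuch's synchronizer [2], and it requires each agent to know its in-neighbors in the mean connectivity graph.

Fix $\tau\in(0,1]$ such that $P(a_{ij}(0)\ge\tau)>0$ for every edge $(j,i)$ of that graph. Call the edge *activated* at time $k$ if $a_{ij}(k)\ge\tau$. Agent $i$ keeps a counter $\nu_i(k)$, initially 0, and sends it with its estimate.

The agent *fires* as soon as it has received from every in-neighbor, over an activated edge, a counter value at least equal to its own. Only messages received after its previous firing count. When it fires, it applies (1) with stepsize $R\lambda^{\nu_i(k)}$ and increases its counter by one. At all other times it applies (1) with stepsize 0.

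**Theorem 5:** *Let Assumptions 1–4 hold. If $\lambda<1$ is sufficiently close to 1, there are constants $C,c>0$ such that the counter rule gives $E[\mathrm{err}(k)]\le CRe^{-ck}$ for every problem and all $k$.*

*Proof:* Let $\nu(k)=\min_i\nu_i(k)$ and $\alpha_l=R\lambda^l$. The firing rule ensures $\nu_i\le\nu_j+1$ on every edge $(j,i)$. All counters therefore lie between $\nu(k)$ and $\nu(k)+n-1$.

In a block of $n^2$ consecutive times, all edges are activated with probability at least some $p_0>0$, as one sees by assigning a separate time to each edge. In that event, every agent with the minimal counter fires during the block. Hence $\nu(k)\to\infty$ almost surely, and
$$E[\lambda^{\nu(k)}]\le\big(1-p_0(1-\lambda)\big)^{\lfloor k/n^2\rfloor}.$$
It thus suffices to prove that $\mathrm{err}(k)\le C\alpha_{\nu(k)}$.

Let $k_l$ be the first time at which $\nu(k)=l$. During $[k_l,k_{l+n+1})$, every agent fires at least twice and at most $2n$ times. In particular, every edge is activated. Lemma 1 and (4), which also holds for agent-dependent stepsizes, give
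$$V(k_{l+n+1})\le\beta V(k_l)+2n^2L\alpha_l.$$
At intermediate times, $V(k)\le V(k_l)+2n^2L\alpha_l$. Require that $\lambda^{n+1}\ge(1+\beta)/2$. Induction over the multiples $l$ of $n+1$ then gives $V(k)\le C_1\alpha_{\nu(k)}$ for all $k$, with $C_1$ independent of $\lambda$.

Let $g_i(l)$ be the subgradient used by agent $i$ when it fires with counter $l$. Define
$$\hat y(0)=y(0),\qquad\hat y(l+1)=\hat y(l)-\frac{\alpha_l}n\sum_ig_i(l).$$
If $\nu(k)\le l\le\nu(k)+n-1$, then $y(k)$ and $\hat y(l)$ differ by at most $n^2$ terms, each of norm at most $L\alpha_{\nu(k)}/n$. Since $\alpha_{\nu(k)}\le2\alpha_l$, we obtain
$$\|x_i(k)-\hat y(l)\|\le C_2\alpha_l,\qquad C_2=2(C_1+nL).\tag{19}$$
This applies in particular when agent $i$ fires with counter $l$. By Lemma 3(b), the numbers $\hat Z_l=n\,\mathrm{dist}(\hat y(l),X^*)$ satisfy
$$\hat Z_{l+1}^2\le\hat Z_l^2-2\sigma\alpha_l\hat Z_l+C_3\alpha_l^2,\qquad C_3=4n^2LC_2+M^2.$$

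Let $C_4=\max\{n,2\sigma,C_3/\sigma\}$, and require also that $\lambda^2\ge1-\sigma/C_4$. The right-hand side above is convex in $\hat Z_l$. At both endpoints of $[0,C_4\alpha_l]$, it is at most $(C_4^2-\sigma C_4)\alpha_l^2\le C_4^2\alpha_{l+1}^2$. Since $\hat Z_0\le n\alpha_0$, induction gives $\hat Z_l\le C_4\alpha_l$ for all $l$. Taking $l=\nu(k)$ in (19) completes the proof. ∎

## VII. Conclusions

For polyhedral costs, random link failures change the order of convergence of the distributed subgradient method. With prescribed nonincreasing stepsizes, the optimal rates in probability and in expectation are governed by one constant, which combines the most likely cut outage with the condition number of the total cost. Stepsizes that react to the observed links recover a linear rate.

Several questions remain. For non-monotone stepsizes, we have determined the order of the rates only when $M/\sigma\ge18n/\gamma$, and we do not know whether the optimal constant is still $\Gamma$. The second-order terms would show at what accuracy outages become more important than the mixing speed of the network. It would also be useful to treat failures that are correlated over time, especially outages with heavy-tailed durations.
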